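\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathsf{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\tq}{\tilde q}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Quantification of the Error Floor of Linear-Quantized Precoding for Massive MIMO Systems: A Sharp Threshold in the Number of Antennas}
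\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-resolution digital-to-analog converters (DACs) make massive MIMO arrays affordable. When they follow a linear precoder, they leave an error floor: the symbol error probability (SEP) stays positive as the noise vanishes. The standard scalar Gaussian model predicts a positive floor for every array size, and its known guarantees are additive and averaged over the channel. In this paper, we determine the SEP of a given Rayleigh channel when the number of antennas $N$ grows faster than the number of users $K$. For every PSK constellation, a general quantizer, and a class of precoders containing matched filtering and regularized zero-forcing, we prove that the floor disappears completely at a sharp threshold $N\sim\alpha_*K^2$. The constant $\alpha_*$, and the error exponent at every noise level, are given by the Parisi formula for a spin glass built from the quantizer. For one-bit zero-forcing with QPSK we obtain $\alpha_*=(\pi-2)\ln 4$ and describe the transition exactly. Below the threshold, the floor of a typical channel equals the Gaussian prediction times an explicit constant. In a window of $O(K)$ antennas, the number of errors over all $4^K$ data vectors has a Poisson limit. Above the window, a typical channel has no floor.
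\end{abstract}

\section{Introduction}

A massive MIMO base station needs a pair of DACs for each antenna, and the power drawn by a converter rises quickly with its resolution. The simplest way to work with coarse converters is linear-quantized precoding, in which the data vector is multiplied by a matrix and the result is quantized entry by entry \cite{Jac17,Sax17}. The resulting distortion scales with the signal, so more transmit power does not remove it. The error floor that remains is the main weakness of the scheme when high reliability is required.

The floor is usually predicted by treating the distortion as Gaussian noise. Saxena, Fijalkow and Swindlehurst \cite{Sax17} did this for one-bit zero-forcing (ZF) by means of the Bussgang decomposition. Wu, Ma, Liu and Swindlehurst \cite{WLS24} proved that the resulting scalar model gives the limit of the channel-averaged SEP when $N/K$ is fixed, and they optimized the precoder within it. Zhang and Xu \cite{ZX25} asked how far this model can be trusted in a finite system, and gave an additive error bound of order $(\ln K/K)^{1/3}$. Scalar limits at a fixed ratio are also known for some nonlinear precoders \cite{Ma25,WMLC26}. For a single user, Wu et al.\ \cite{WWCL22} determined when a floor occurs under phase quantization. These results leave two multiuser questions open. An additive bound does not say whether a very small predicted SEP has the right order of magnitude. An average over the channel does not say whether errors occur on the channel at hand or only on rare channels.

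In this paper, we answer both questions in the regime of small error probabilities, $N/K\to\infty$. We fix the channel and regard the distortion as a random function of the entire data vector. This function turns out to behave like the Hamiltonian of a mean-field spin glass, and the symbol errors are its extreme values. The main contributions are as follows.

\begin{itemize}
\item \textbf{A sharp threshold for the error floor.} There is a constant $\alpha_*\in(0,\infty)$ with the following property. If $N/K^2$ tends to a limit below $\alpha_*$, then with high probability every user has an error floor. If the limit is above $\alpha_*$, then with high probability every noiseless data vector reaches every user correctly. The constant is determined by the ground state energy of the spin glass (Theorem~\ref{thm:main}).

\item \textbf{The error exponent of a typical channel.} We compute the exponent of the conditional SEP at every noise level. ZF has the best exponent and the smallest threshold in our class of precoders. For matched filtering, the scalar model gives the wrong exponent at every positive value of $\lim N/K^2$ (Corollary~\ref{cor:design}).

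\item \textbf{Relative error and critical window for one-bit ZF.} For QPSK, the floor vanishes at
\[
N=(\pi-2)\ln 4\cdot K^2+\tfrac{\pi-2}{2}\,K\ln K+O(K),
\]
and we find the limiting probability of having no floor inside this window. Below the window, the ratio of the true floor to its Gaussian prediction is asymptotic to $e^{\kappa N/K^2}$, with an explicit $\kappa\approx0.357$ (Theorem~\ref{thm:onebit}).
\end{itemize}

The proofs use several known ideas. Unitary invariance is also the starting point of \cite{WLS24}. We use the Parisi formula \cite{Tal06} in the vector-spin form of Chen and Mourrat \cite{CM23}. The one-bit model behaves like Derrida's random energy model \cite{Der81}, and our moment computation splits pairs by their overlap, as is customary for $p$-spin models \cite{BKL02}.

Section 2 introduces the models and the performance metric. Section 3 proves the general threshold and exponent. Section 4 treats one-bit ZF, and Section 5 discusses what remains open. The longer technical proofs are in the appendix.

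\textbf{Notation:} $Z$ is a $\mathcal{CN}(0,1)$ variable, $Q$ is the tail function of $\mathcal N(0,1)$, $\mathbf e_k$ is a standard basis vector, and $\Av$ is the uniform average over a finite set. The overlap of $s,s'\in\C^K$ is $R(s,s')=s^{\Hh}s'/K$. The letters $c,C$ denote positive constants that do not depend on $N,K$ and may change between occurrences. An event is \emph{negligible} if, for every $L$, its probability is at most $e^{-LK}$ for large $K$. A union of $e^{O(K)}$ uniformly negligible events is negligible. We use standard concentration inequalities \cite{Ver18} and standard facts on Wishart matrices \cite{TV04} freely.

\section{System models and performance metrics}

\subsection{The original system model}

As in \cite{WLS24,ZX25}, a base station with $N$ antennas serves $K$ users through a channel $H\in\C^{K\times N}$. Let $H=UDV^{\Hh}$ have singular values $d_1,\dots,d_K$, and let $\gamma=N/K$. The received vector is
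\begin{equation}\label{eq:model}
y=Hx+n,\qquad x=q(\sqrt\gamma\,Ps),\qquad P=Vf(D)^{\mathsf T}U^{\Hh},
\end{equation}
where $q$ acts entrywise. The factor $\sqrt\gamma$ keeps the power at the DAC inputs close to one. The transmit power is absorbed in $q$.

\begin{assumption}\label{as:H}
The entries of $H$, $n$ and $s$ are independent. Their laws are $\mathcal{CN}(0,1/N)$, $\mathcal{CN}(0,\sigma^2)$ with $\sigma\ge0$ fixed, and the uniform law on a unit-modulus $M$-PSK constellation $\mathcal S$ with $M\ge2$.
\end{assumption}

\begin{assumption}\label{as:q}
The quantizer $q:\C\to\C$ takes finitely many values and is locally constant outside finitely many lines and rays. Moreover, $\E q(Z)=0$ and $a:=\E[\bar Zq(Z)]>0$.
\end{assumption}

\begin{assumption}\label{as:f}
The real function $f$, which may depend on $N$ and $K$, satisfies $|df(d)-1|\le C\gamma^{-1/2}$ for $|d-1|\le2\gamma^{-1/2}$. The empirical variance of the numbers $d_if(d_i)$ satisfies $\gamma\operatorname{var}[d_if(d_i)]\to\theta^2$ in probability, for some $\theta\ge0$.
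\end{assumption}

\begin{assumption}\label{as:dim}
$K\to\infty$, $\gamma\to\infty$ and $N/K^2\to\alpha\in[0,\infty]$.
\end{assumption}

Assumption~\ref{as:q} covers the usual symmetric I/Q and phase quantizers of any resolution. In Assumption~\ref{as:f}, $\theta$ measures the residual linear interference. ZF, $f(d)=1/d$, has $\theta=0$, and matched filtering, $f(d)=d$, has $\theta=1$. Regularized ZF, $f(d)=(1+\varrho)d/(d^2+\varrho)$, has $\theta=\lim\varrho/(1+\varrho)$. The SINR-optimal precoder of \cite{WLS24} has $\varrho=O(1/\gamma)$, and hence $\theta=0$. Some restriction on the constellation is needed for the floor to vanish: with 16-QAM and one-bit DACs, the data vectors $s$ and $3s$ give the same $x$.

\subsection{A statistically equivalent model}

Let $W=HH^{\Hh}$ and $O=H^{\Hh}W^{-1/2}$. The matrix $O$ is a Haar-distributed $N\times K$ isometry, independent of $W$. Since $P=Of(W^{1/2})$,
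\begin{equation}\label{eq:polar}
(Hx)_k=\sqrt{W_{kk}}\;(Ob_k)^{\Hh}q\big(\sqrt\gamma\,Of(W^{1/2})s\big),\qquad b_k:=\frac{W^{1/2}\mathbf e_k}{\sqrt{W_{kk}}}.
\end{equation}
Given $W$, a bounded number of received signals therefore involve $O$ only on a subspace of bounded dimension $r$. We identify this subspace with $\C^r$.

Call a function $T$ of a row vector $z\in\C^r$ \emph{admissible} if it is the real part of a linear combination of products $\overline{\varphi_1(zv_1)}\varphi_2(zv_2)$. Here each $\varphi_i$ is $q$ or the identity, $1/2\le\|v_i\|\le2$, and $r$, the coefficients and the number of terms are bounded.

\begin{lemma}\label{lem:haar}
Let $\tilde z_1,\dots,\tilde z_N$ be the rows of $\sqrt N$ times a Haar $N\times r$ isometry, and let $z\sim\mathcal{CN}(0,I_r)$. There are $\ell_0,C>0$ such that, for admissible $T$, $0\le\ell\le\ell_0$ and $t\in\R$,
\[
\P\Big(\sum_{n=1}^NT(\tilde z_n)\ge t\Big)\le N^Ce^{-\ell t}\big(\E e^{\ell T(z)}\big)^N .
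\]
\end{lemma}

Thus the antennas obey the Chernoff bound for independent variables, up to a polynomial factor. The proof is in Appendix~\ref{app:haar}.

\subsection{An asymptotic model for all data vectors}

Let $\tq(z)=q(z)-az$. For jointly circular $\mathcal{CN}(0,1)$ variables with $\E\bar ZZ'=R$, put
\[
\Xi(R)=\E\big[\overline{\tq(Z)}\,\tq(Z')\big]=\sum_{j,l\ge0}c_{jl}R^j\bar R^l,\qquad \xi(R)=\Re\Xi(R)+a^2\theta^2\Re R .
\]
The series comes from the complex Hermite expansion of $\tq$. Its coefficients are nonnegative and summable, and $c_{00}=c_{10}=0$. Our asymptotic model is the centered real Gaussian field $\mathcal H_K$ on $\mathcal S^K$ with
\[
\E\,\mathcal H_K(s)\mathcal H_K(s')=K\xi(R(s,s')).
\]

\begin{proposition}\label{prop:glass}
The limits
\[
F(\beta)=\lim\frac1K\E\ln\Av_se^{\beta\mathcal H_K(s)},\qquad h_*=\lim\frac1K\E\max_s\mathcal H_K(s)
\]
exist, and $0<h_*\le\sqrt{2\xi(1)\ln M}$. The function $J(h)=\sup_{\beta\in\R}\{\beta h-F(\beta)\}$ is even and convex. It is finite and continuous on $[-h_*,h_*]$ and infinite elsewhere. For every Lipschitz $\phi:\R\to\R$,
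\begin{equation}\label{eq:varadhan}
\frac1K\E\ln\Av_se^{K\phi(\mathcal H_K(s)/K)}\to\sup_h\{\phi(h)-J(h)\}.
\end{equation}
The limit is unchanged if one coordinate of $s$ is held fixed.
\end{proposition}

The proof is in Appendix~\ref{app:glass}, where $F$ is expressed through the Parisi formula \eqref{eq:parisi}.

\subsection{The conditional SEP}

\begin{definition}
Let $\operatorname{dec}$ map a point to the nearest element of $\mathcal S$. The \textbf{conditional SEP} of user $k$ is
\[
\SEP_k(H)=\P(\operatorname{dec}(y_k)\ne s_k\mid H),
\]
and $\SEP(H)=K^{-1}\sum_k\SEP_k(H)$. Their values at $\sigma=0$ are the \textbf{error floors} of the channel $H$.
\end{definition}

The quantity studied in \cite{WLS24,ZX25} is $\E\,\SEP_k(H)$. Their scalar model replaces $y_k$ by a multiple of $s_k$ plus Gaussian noise. Under our assumptions, with spectral averages taken over the $d_i$, its SINR is asymptotic to $a^2\gamma/(\xi(1)+\sigma^2)$. For $\alpha<\infty$, its prediction $\overline{\SEP}$ therefore satisfies
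\begin{equation}\label{eq:scalar}
-\frac1K\ln\overline{\SEP}\to\overline{\mathcal E}(\alpha):=\frac{u^2}{2(\xi(1)+\sigma^2)},\qquad u:=a\sqrt{2\alpha}\,\sin\frac\pi M .
\end{equation}

\section{Quantifying the SEP of a typical channel}

For $|\omega|=1$, define the normalized distortion of user $k$ in the direction $\omega$ by
\[
h_{k,\omega}(s)=\sqrt{2/K}\;\Re\big[\bar\omega\big((Hx)_k-a\sqrt\gamma\,s_k\big)\big].
\]
The next lemma shows that this function of $s$ has the same large deviations as $\mathcal H_K/K$.

\begin{lemma}\label{lem:reduce}
Let Assumptions~\ref{as:H}--\ref{as:dim} hold, and fix $\omega$ and $\varsigma\in\mathcal S$.
\begin{itemize}
\item[(i)] There is $C$ such that, for every $\epsilon>0$, $\max_{k,s}|h_{k,\omega}(s)|\le C+\epsilon\sqrt{\gamma/K}$ with probability tending to one.
\item[(ii)] If $\alpha<\infty$ and $\phi$ is Lipschitz, then in probability
\[
\max_k\Big|\frac1K\ln\Av_{s:\,s_k=\varsigma}e^{K\phi(h_{k,\omega}(s))}-\sup_h\{\phi(h)-J(h)\}\Big|\to0 .
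\]
\end{itemize}
\end{lemma}

\begin{proof}
We work on the event that all $|d_i-1|\le2\gamma^{-1/2}$ and $|\gamma\operatorname{var}[d_if(d_i)]-\theta^2|\le\epsilon_K$. Its probability tends to one if $\epsilon_K\to0$ slowly enough. Fix $k$. In this proof, $o(1)$ denotes a term whose maximum over the data vectors exceeds a given $\epsilon>0$ with probability at most $e^{-c(\epsilon)K}$. This permits a union bound over $k$ at the end.

Put $b=b_k$, $B=W^{1/2}f(W^{1/2})$ and $\Lambda=K+\gamma$. Both $\|B-I\|$ and $\|f(W^{1/2})-I\|$ are $O(\gamma^{-1/2})$. Decompose
\[
K^{-1/2}f(W^{1/2})s=w_s+\delta_sb,\qquad w_s\perp b,\qquad \delta_s=\frac{(Bs)_k}{\sqrt{KW_{kk}}}.
\]
Then $|\delta_s|\le C\sqrt{\Lambda/N}\to0$ and $w_s^{\Hh}w_{s'}=R(s,s')+o(1)$.

\textbf{Step 1.} Separate the linear term. Condition on $W$, fix $s$, and let
\[
T(z)=\Re\big[\bar\omega\,\overline{zb}\,\big(q(zw_s+\delta_szb)-q(zw_s)\big)\big].
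\]
The variables $zb$ and $zw_s$ are independent. Gaussian regression gives $\E T=\Re(\bar\omega\delta_sa')$, where $a'=\E[\bar Zq(\varrho Z)]/\varrho$ and $\varrho=\|w_s+\delta_sb\|\to1$. Thus $a'\to a$.

Since $|T|\le C|zb|$ and $\P(T\ne0)\to0$, we have $\E e^{\pm\ell(T-\E T)}\le e^{o(1)\ell^2}$ for $0\le\ell\le1$. Apply Lemma~\ref{lem:haar} to $\pm T$ with $\ell=L\sqrt{\Lambda/N}$. For every fixed $L$, this gives
\[
\P\Big(\Big|\sum_nT(\tilde z_n)-N\E T\Big|>\epsilon\sqrt{\Lambda N}\ \Big|\ W\Big)\le N^Ce^{-\epsilon L\Lambda+o(\Lambda)} .
\]
As $N\le\Lambda^2$, this event is negligible. A union bound over $s$ and \eqref{eq:polar} yield
\begin{equation}\label{eq:lin}
\Re[\bar\omega(Hx)_k]=\Re\Big[\bar\omega\Big(a\sqrt\gamma(Bs)_k+\sqrt{W_{kk}}\,(Ob)^{\Hh}q(\sqrt NOw_s)\Big)\Big]+o(\sqrt\Lambda).
\end{equation}

\textbf{Step 2.} Identify the nonlinear term. Let $\Pi$ be the projection onto $O(b^\perp)$. Given $W$ and the restriction of $O$ to $b^\perp$, we may write $Ob=(I-\Pi)\zeta/\|(I-\Pi)\zeta\|$ with an independent $\zeta\sim\mathcal{CN}(0,I_N)$. Here $\|(I-\Pi)\zeta\|^2/N=1+o(1)$.

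Put $r_s=N^{-1/2}\tq(\sqrt NOw_s)$. Since $Ob\perp Ow_s$, the nonlinear term in \eqref{eq:lin} equals $(1+o(1))X(s)/\sqrt2$, where
\[
X(s)=\sqrt2\,\Re\big[\bar\omega\,\zeta^{\Hh}(I-\Pi)r_s\big].
\]
Conditionally, $X$ is a centered Gaussian field with covariance $\Re[r_s^{\Hh}(I-\Pi)r_{s'}]$.

Lemma~\ref{lem:haar} with a small fixed $\ell$ gives $r_s^{\Hh}r_{s'}=\Xi(R(s,s'))+o(1)$ and $(Ow_s)^{\Hh}r_s=o(1)$, because each exceptional event has probability at most $N^Ce^{-cN}$. Given $Ow_s$, the rest of the range of $\Pi$ is a uniform $(K-2)$-dimensional subspace of $(Ow_s)^\perp$. It captures a $\mathrm{Beta}(K-2,N-K+1)$ fraction of the squared norm of any fixed vector in $(Ow_s)^\perp$. This fraction exceeds $\epsilon$ with probability at most $e^{-cN}$. Hence $\|\Pi r_s\|=o(1)$, and the conditional covariance of $X$ is $\Re\Xi(R(s,s'))+o(1)$.

\textbf{Step 3.} Identify the interference. We have $\sqrt\gamma(B_{kk}-1)=O(1)$. Given $D$, the matrix $B$ is unitarily invariant, so the vector $g=(\sqrt\gamma B_{kl})_{l\ne k}$ has a uniform direction. Apply concentration on the sphere to the quadratic forms of $\sqrt\gamma(B-I)$ and its square. This gives
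\[
\|g\|^2=\gamma\big((B^2)_{kk}-B_{kk}^2\big)=\theta^2+o(1).
\]
Multiply the direction of $g$ by an independent radius and add an independent $k$-th entry. This produces $\zeta'\sim\mathcal{CN}(0,I_K)$, independent of $O$ and $\zeta$, with $\sum_{l\ne k}|g_l-\theta\zeta_l'/\sqrt K|^2=o(1)$. The field
\[
L(s)=a\theta\sqrt{2/K}\;\Re\Big[\bar\omega\sum_l\zeta'_ls_l\Big]
\]
has covariance $a^2\theta^2\Re R$. Both $\max|X|$ and $\max|L|$ are at most $C\sqrt K$ outside an event of probability $e^{-cK}$. Consequently
\[
h_{k,\omega}(s)=\frac{L(s)+X(s)}{\sqrt K}+o\big(\sqrt{\Lambda/K}\big),
\]
which proves (i).

\textbf{Step 4.} Compare with $\mathcal H_K$. By uniform approximation, assume that $\phi'$ and $\phi''$ are bounded. Let
\[
\Psi(Y)=K^{-1}\ln\Av_{s:\,s_k=\varsigma}e^{K\phi(Y(s)/\sqrt K)}.
\]
Differentiation gives
\[
\sum_s|\partial_s\Psi|\le\|\phi'\|_\infty/\sqrt K,\qquad\sum_{s,s'}|\partial_s\partial_{s'}\Psi|\le2\|\phi'\|_\infty^2+\|\phi''\|_\infty/K .
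\]
By the first bound and Gaussian concentration, $\Psi(L+X)$ is within $o(1)$ of its expectation over $\zeta$. Replace $X$ by an independent Gaussian field $X^0$ with covariance exactly $\Re\Xi(R)$. By the second bound and Gaussian interpolation, the conditional expectation changes by $o(1)$. Concentration in $\zeta'$ then gives $\Psi(L+X)=\E\Psi(L+X^0)+o(1)$. Since $\sqrt K(L+X^0)$ has the law of $\mathcal H_K$, Proposition~\ref{prop:glass} proves (ii).
\end{proof}

We can now state the first main result.

\begin{theorem}[Threshold and error exponent]\label{thm:main}
Let Assumptions~\ref{as:H}--\ref{as:dim} hold, let $u$ be as in \eqref{eq:scalar}, and put
\[
\alpha_*=\frac{h_*^2}{2a^2\sin^2(\pi/M)},\qquad\mathcal E(\alpha)=\sup_{\beta\ge0}\Big\{\beta u-F(\beta)-\frac{\sigma^2\beta^2}2\Big\}.
\]
\begin{itemize}
\item[(i)] Suppose that $\sigma=0$ and $\alpha<\alpha_*$, or that $\sigma>0$ and $\alpha<\infty$. Then $\mathcal E(\alpha)$ is finite and
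\[
\max_k\Big|\frac1K\ln\SEP_k(H)+\mathcal E(\alpha)\Big|\to0\quad\text{in probability.}
\]
In particular, for $\alpha<\alpha_*$ every user has a positive error floor with probability tending to one.
\item[(ii)] If $\sigma=0$ and $\alpha_*<\alpha\le\infty$, then $\P(\SEP_k(H)=0\text{ for all }k)\to1$.
\end{itemize}
\end{theorem}

The exponent \eqref{eq:scalar} results from replacing $F(\beta)$ by its Jensen upper bound $\beta^2\xi(1)/2$. The true $F$ grows only linearly, because there are only $M^K$ data vectors. This is why the floor can vanish, and why the scalar model cannot detect it.

\begin{proof}
The decision region of $\varsigma$ is the intersection of two half-planes $\{y:\Re(\bar\omega y)<0\}$ with $\Re(\bar\omega\varsigma)=-\sin(\pi/M)$. They coincide if $M=2$. When $s_k=\varsigma$, the point $y_k$ is outside such a half-plane exactly when
\[
h_{k,\omega}(s)+\sigma g/\sqrt K\ge u_K:=a\sqrt{2\gamma/K}\sin(\pi/M),
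\]
where $g\sim\mathcal N(0,1)$ comes from the noise. It suffices to treat each of the finitely many pairs $(\varsigma,\omega)$. If $\alpha=\infty$, assertion (ii) follows from Lemma~\ref{lem:reduce}(i). Assume from now on that $\alpha<\infty$, so that $u_K\to u$.

\textbf{Step 1.} The case $\sigma>0$. Uniformly for bounded $h$,
\[
K^{-1}\ln Q\big(\sqrt K(u_K-h)/\sigma\big)\to-(u-h)_+^2/(2\sigma^2).
\]
By Lemma~\ref{lem:reduce}(i), we may modify the limit outside a bounded interval to make it Lipschitz. Lemma~\ref{lem:reduce}(ii) then gives the exponent $\min_h\{J(h)+(u-h)_+^2/(2\sigma^2)\}$. This equals $\mathcal E(\alpha)$ by Fenchel duality.

\textbf{Step 2.} The case $\sigma=0$. Here $\mathcal E(\alpha)=J(u)$. We have $\mathbf 1\{h\ge u_K\}\le e^{-KL(u_K-h)_+}$, and $\inf_h\{J(h)+L(u-h)_+\}\to J(u)$ as $L\to\infty$. Lemma~\ref{lem:reduce}(ii) therefore gives the upper bound on $\SEP_k(H)$ in (i).

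If $\alpha>\alpha_*$, then $u>h_*$ and $J(u)=\infty$. The same bound shows that, with probability tending to one, the fraction of vectors with $h_{k,\omega}(s)\ge u_K$ is below $M^{-K}$ for every $k$. This fraction is then zero, which proves (ii).

If $\alpha<\alpha_*$, take $u<u'<h_*$. Then
\[
\mathbf 1\{h>u_K\}\ge e^{-KL(u'-h)_+}-e^{-KL(u'-u_K)} .
\]
By Lemma~\ref{lem:reduce}(ii), the average of the first term is at least $e^{-K(J(u')+o(1))}$. Take $L$ large and then let $u'\downarrow u$ to obtain the lower bound in (i).
\end{proof}

\begin{corollary}\label{cor:design}
For fixed $q$ and $M$, the threshold $\alpha_*$ is nondecreasing in $\theta$ and $\mathcal E(\alpha)$ is nonincreasing in $\theta$. Hence ZF optimizes both among the precoders of Assumption~\ref{as:f}. If $\theta>0$, then $\mathcal E(\alpha)>\overline{\mathcal E}(\alpha)$ for every $\alpha\in(0,\infty)$ and $\sigma\ge0$.
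\end{corollary}

\begin{proof}
Increasing $\theta$ adds an independent centered field to $\mathcal H_K$. By Jensen's inequality, this cannot decrease $F$ or $h_*$. Applying Jensen's inequality to the nonlinear part alone gives, for $\beta,\theta>0$,
\[
F(\beta)\le\frac{\beta^2}2\Xi(1)+\E\ln\Av_{\varsigma\in\mathcal S}e^{\sqrt2\beta a\theta\Re(Z\varsigma)}<\frac{\beta^2}2\xi(1).
\]
The last inequality is strict because the average is not constant in $Z$. Now take $\beta=u/(\xi(1)+\sigma^2)$.
\end{proof}

\section{Quantifying the relative error of SEP for one-bit ZF}

In this section, $P=H^{\Hh}W^{-1}$, $\mathcal S=\{(\pm1\pm i)/\sqrt2\}$ and $q(z)=(\sgn\Re z+i\sgn\Im z)/\sqrt2$. We assume $\alpha<\infty$ and, until Corollary~\ref{cor:noise}, $\sigma=0$. Put
\[
a^2=\frac2\pi,\qquad\nu=\frac{a^2}{1-a^2}=\frac2{\pi-2},\qquad\rho(t)=\nu(\arcsin t-t),\qquad\kappa=\frac{2(\pi-1)(\pi-3)}{(\pi-2)^4}.
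\]
The arcsine law gives $\Xi(R)=(1-a^2)(\rho(\Re R)+i\rho(\Im R))$. Note that $|\rho(t)|\le|t|^3$. The prediction of \cite{Sax17,WLS24} is
\[
\overline{\SEP}=2Q(\tau)-Q(\tau)^2,\qquad\tau^2=\nu(\gamma-1).
\]

Let $\mathcal T_k=\{s\in\mathcal S^K:\Re s_k>0\}$. For $s\in\mathcal T_k$, let $A_{k,s}$ be the event that $\Re y_k\le0$ when $s$ is sent. Define
\[
X_k=\sum_{s\in\mathcal T_k}\mathbf 1_{A_{k,s}},\qquad X=\sum_kX_k,\qquad p=e^{\kappa\alpha}Q(\tau),\qquad\mu=\tfrac124^Kp .
\]
Almost surely, replacing $s$ by $is$ replaces $y$ by $iy$. Bit errors thus come in groups of four, and their total number over all users and all data vectors is $4X$.

We need two estimates for the probability of several simultaneous errors. For a tuple of pairs $(k_j,s^j)$ with $s^j\in\mathcal T_{k_j}$, write $A=\bigcap_jA_{k_j,s^j}$ and $R_{ij}=R(s^i,s^j)$. The estimates are uniform over tuples of a fixed length.

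\begin{lemma}\label{lem:sharp}
Consider a tuple of length $m$ with $|R_{ij}|\le K^{-2/5}$ for all $i\ne j$. Then $\P(A)\le K^{o(1)}p^m$. If the users $k_j$ are distinct, then $\P(A)=(1+o(1))p^m$. Moreover, for given $k$ and $s$, both bits of user $k$ are wrong with probability $O(p^2)$.
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $k_1,\dots,k_m$ be distinct. Put $\Theta=1$ if $|R_{ij}|\le1/2$ whenever $k_i\ne k_j$, and $\Theta=e^{C\sqrt K}$ otherwise. Then
\begin{equation}\label{eq:c0}
\P(A)\le N^C\Theta p^m .
\end{equation}
Now add a pair $(k_0,s^0)$ with $k_0=k_1$ and $s^0\ne s^1$, and let $t=\Re R_{01}$. Let $A$ and $\Theta$ refer to the enlarged tuple. Define $\Theta'$ like $\Theta$, but using all pairs $i\ne j$. Then
\begin{align}
\P(A)&\le N^C\Theta'p^{m+1}e^{\tau^2t_+^3}&&\text{for all }t,\label{eq:c1}\\
\P(A)&\le p^m\exp\Big(-\frac{\tau^2}2\,\frac{1-\rho(t)}{1+\rho(t)}+o(K)\Big)&&\text{for }t\ge0,\label{eq:c2}\\
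\P(A)&\le N^C\Theta p^me^{-c\tau^2\sqrt{1-t}}&&\text{for }t\ge1-c.\label{eq:c3}
\end{align}
\end{lemma}

The proofs are in Appendices~\ref{app:sharp} and~\ref{app:chernoff}. The square root in \eqref{eq:c3} comes from the jump of the quantizer. Because of it, errors are isolated: changing a single data bit almost always removes an error. We now sum these estimates.

\begin{lemma}\label{lem:moments}
Let $\alpha\le(\pi-2)\ln4$. Uniformly over distinct users $k_1,\dots,k_m$,
\[
\E\prod_{j=1}^mX_{k_j}=(1+o(1))\mu^m,\qquad\E\Big[(X_{k_1}-1)\prod_{j=1}^mX_{k_j}\Big]\le K^{o(1)}\mu^{m+1}+o(\mu^m).
\]
\end{lemma}

\begin{proof}
Let $r=\max_{i\ne j}|R_{ij}|$. By Hoeffding's inequality, the fraction of tuples with $r\ge r_0$ is at most $Ce^{-cKr_0^2}$ for $r_0\ge K^{-2/5}$. In the first expectation, tuples with $r\le K^{-2/5}$ contribute $(1+o(1))\mu^m$ by Lemma~\ref{lem:sharp}. By \eqref{eq:c0}, the others contribute at most
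\[
N^C\big(e^{-cK^{1/5}}+e^{C\sqrt K-cK}\big)\mu^m=o(\mu^m).
\]

The second expectation is a sum over enlarged tuples. If $s^0$ and $s^1$ differ in $l$ bits, then $t=1-l/K$. Given $s^1$, there are at most $\binom{2K}l\le4^{K\mathsf h(t)}$ such vectors $s^0$, where $\mathsf h(t)$ is the binary entropy of $(1-t)/2$ in bits. Fix a small $\epsilon>0$ and split the sum into three ranges.

\textbf{Step 1.} $t\le\epsilon$. Tuples with $r\le K^{-2/5}$ contribute at most $K^{o(1)}\mu^{m+1}$ by Lemma~\ref{lem:sharp}. For the others, use \eqref{eq:c1} and $\tau^2t_+^3\le C\epsilon Kr^2$. For small $\epsilon$, the Hoeffding bound absorbs this factor, and they contribute $o(\mu^{m+1})$.

\textbf{Step 2.} $\epsilon<t<1-\epsilon$. Write $\chi=(1-\rho)/(1+\rho)\le1$. By Lemma~\ref{lem:entropy} in the appendix, $\mathsf h(t)\le\chi(t)-\delta$ in this range, for some $\delta>0$. Let $\vartheta=\alpha/((\pi-2)\ln4)\in[0,1]$. Then $\tau^2/2=\vartheta K\ln4+o(K)$ and $\mu=4^{(1-\vartheta)K+o(K)}$. Moreover,
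\[
\mathsf h-\vartheta\chi\le(1-\vartheta)\chi-\delta\le1-\vartheta-\delta .
\]
By \eqref{eq:c2}, this range contributes at most $\mu^{m+1}4^{-\delta K+o(K)}$.

\textbf{Step 3.} $t\ge1-\epsilon$. For fixed $s^0,s^1$, the average of $\Theta$ over the remaining vectors is bounded. By \eqref{eq:c3}, this range contributes at most
\[
N^C\mu^m\sum_{1\le l\le\epsilon K}\exp\Big(l\ln\frac{2eK}l-c\tau^2\sqrt{l/K}\Big).
\]
If $\alpha>0$, then $\tau^2\ge cK$. For small $\epsilon$, each exponent is at most $-c\sqrt{lK}$, so the contribution is $o(\mu^m)$. If $\alpha=0$, the sum is at most $2^K$ for small $\epsilon$, while $\mu=4^{K-o(K)}$. The contribution is then $o(\mu^{m+1})$.
\end{proof}

\begin{theorem}[Relative error and critical window]\label{thm:onebit}
Consider one-bit ZF with QPSK and $\sigma=0$, under Assumptions~\ref{as:H} and~\ref{as:dim} with $\alpha<\infty$. Define $t_K$ by
\[
N=K+(\pi-2)K\big(K\ln4+\tfrac12\ln K+t_K\big).
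\]
\begin{itemize}
\item[(i)] The channel average satisfies $\E\,\SEP(H)/\overline{\SEP}\to e^{\kappa\alpha}$.
\item[(ii)] If $t_K\to-\infty$, then $\SEP(H)/\overline{\SEP}\to e^{\kappa\alpha}$ in probability.
\item[(iii)] If $t_K\to t\in\R$, then $X$ converges in law to a Poisson variable with mean
\[
\lambda(t)=\frac{4^{\kappa(\pi-2)}}{4\sqrt{2\pi\ln2}}\,e^{-t}\approx0.211\,e^{-t}.
\]
In particular, $\P(\SEP(H)=0)\to e^{-\lambda(t)}$.
\item[(iv)] If $t_K\to+\infty$, then $\P(\SEP(H)=0)\to1$.
\end{itemize}
\end{theorem}

Thus, for $N=O(K^2)$, the scalar model has vanishing relative error exactly when $N=o(K^2)$. Above the window, it still gives the channel average up to a constant, but that average comes entirely from rare channels. As an indication of scale, $t_K=0$ corresponds to $N\approx119$ for $K=8$.

\begin{proof}
Put $\lambda_K=K\mu$. By Lemma~\ref{lem:sharp}, $\E X\sim\lambda_K$. Mills' ratio gives
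\[
\lambda_K\sim\frac{\sqrt K}{2\sqrt{2\pi}\,\tau}\,e^{\kappa\alpha-t_K}.
\]
Hence $\lambda_K$ tends to $\infty$, $\lambda(t)$ and $0$ in cases (ii), (iii) and (iv), respectively. Markov's inequality proves (iv).

We have $\SEP(H)=(4X-X')/(K4^K)$, where $X'$ counts the pairs $(k,s)$ with both bits wrong. Lemma~\ref{lem:sharp} gives $\E X'=O(p\lambda_K)=o(\lambda_K)$, and (i) follows.

In cases (ii) and (iii), $\alpha\le(\pi-2)\ln4$, so Lemma~\ref{lem:moments} applies. It gives
\[
\E X^2\le(1+o(1))\lambda_K^2+K^{-1+o(1)}\lambda_K^2+(1+o(1))\lambda_K .
\]
If $\lambda_K\to\infty$, then $X/\lambda_K\to1$ in probability, which proves (ii).

In case (iii), $\mu=O(1/K)$. Let $I_k=\mathbf 1\{X_k>0\}$. For distinct users,
\[
0\le\prod_jX_{k_j}-\prod_jI_{k_j}\le\sum_i(X_{k_i}-1)\prod_jX_{k_j}.
\]
Therefore $\E\prod_jI_{k_j}=(1+o(1))\mu^m$. The $m$-th factorial moment of $\sum_kI_k$ tends to $\lambda(t)^m$ for every $m$, so this sum has the stated Poisson limit. Finally, $\P(X\ne\sum_kI_k)\le\sum_k\E[X_k(X_k-1)]\to0$.
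\end{proof}

Together, the two theorems evaluate the Parisi formula in this case and give the exponent with noise.

\begin{corollary}\label{cor:noise}
For one-bit ZF with QPSK, $\alpha_*=(\pi-2)\ln4\approx1.583$. For $\sigma>0$, put $\alpha_\sigma=\alpha_*\big(1+\pi\sigma^2/(\pi-2)\big)^2$. Then
\[
\mathcal E(\alpha)=
\begin{cases}
\dfrac{\alpha}{\pi-2+\pi\sigma^2}=\overline{\mathcal E}(\alpha),&\alpha\le\alpha_\sigma,\\[10pt]
\ln4+\dfrac{(\sqrt\alpha-\sqrt{\alpha_*})^2}{\pi\sigma^2}>\overline{\mathcal E}(\alpha),&\alpha>\alpha_\sigma .
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $u=a\sqrt\alpha$. Comparing Theorem~\ref{thm:main} at $\sigma=0$ with Theorem~\ref{thm:onebit}(ii) and (iv) identifies $\alpha_*$. It also shows that $J(h)=h^2/(2(1-a^2))$ for $|h|\le h_*=a\sqrt{\alpha_*}$. It remains to minimize $J(h)+(u-h)_+^2/(2\sigma^2)$ over this interval. The minimizer is $\min\{h_*,\,u(1-a^2)/(1-a^2+\sigma^2)\}$.
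\end{proof}

\section{Concluding remarks}

On a typical Rayleigh channel, the error floor of linear-quantized precoding with PSK ends at a sharp threshold that is quadratic in the number of users. For one-bit ZF with QPSK, we have also determined the relative error of the scalar Gaussian model up to that threshold and the law of the transition.

The results are asymptotic, and we have not estimated their rate of convergence. The critical window is known only for one-bit ZF with QPSK. The optimality of ZF is proved within the spectral class of Assumption~\ref{as:f}. It remains open whether some other channel-dependent precoding matrix can remove the floor with $o(K^2)$ antennas, and how spatial correlation changes the threshold.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

Let $\mathbf Z$ be an $N\times r$ standard complex Gaussian matrix with rows $z_n$ and QR decomposition $\mathbf Z=O'T'$. The factors are independent and $O'$ is Haar. The entries of $T'$ are independent, with $(T'_{ii})^2\sim\mathrm{Gamma}(N-i+1)$ and standard complex Gaussians above the diagonal. Hence the event $\|T'-\sqrt NI\|\le N^{-3}$ is independent of $O'$ and has probability at least $N^{-C}$. On this event, $\|z_n-\tilde z_n\|\le N^{-3}$ for all $n$. With $T^*(z)=\sup\{T(z'):\|z'-z\|\le N^{-3}\}$, we obtain
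\[
\P\Big(\sum_nT(\tilde z_n)\ge t\Big)\le N^C\,\P\Big(\sum_nT^*(z_n)\ge t\Big)\le N^Ce^{-\ell t}\big(\E e^{\ell T^*}\big)^N .
\]

Both $|T|$ and $|T^*|$ are at most $C(1+\|z\|^2)$. Also $T^*-T\le CN^{-3}(1+\|z\|)$, unless some $zv_i$ is within $2N^{-3}$ of a discontinuity of $q$. That exception has probability $O(N^{-3})$. For small $\ell_0$, the Cauchy--Schwarz inequality gives $\E e^{\ell T^*}\le(1+CN^{-3/2})\E e^{\ell T}$, and the lemma follows. \qed

\subsection{Proof of Proposition~\ref{prop:glass}}\label{app:glass}

\textbf{Step 1.} Polynomial covariances. Let $\xi_m$ consist of the terms of $\xi$ of degree at most $m$, with $m$ large. Each term is a positive semidefinite kernel, so $\xi_m$ defines a field $\mathcal H_{K,m}$. Identify $\C$ with $\R^2$. In terms of the $2\times2$ overlap matrix $\mathsf A$, we have $R=\mathsf A_{11}+\mathsf A_{22}+i(\mathsf A_{12}-\mathsf A_{21})$. On symmetric positive semidefinite matrices, $\xi_m$ is a polynomial in the trace with nonnegative coefficients, so it is convex there. The variance of $\mathcal H_{K,m}(s)$ does not depend on $s$.

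The Parisi formula \cite[Theorem 1.1 and Proposition 8.1]{CM23}, in the form stated in \cite[Theorem 1.1]{CI25}, therefore applies. It says that the limiting free energy $F_m$ of $\mathcal H_{K,m}$ exists and, with $t=\beta^2/2$,
\begin{equation}\label{eq:parisi}
F_m(\beta)=t\xi_m(1)-\sup_{\mathsf p}\Big\{\psi\big(t\nabla\xi_m(\mathsf p)\big)-t\int_0^1\big(\mathsf p\cdot\nabla\xi_m(\mathsf p)-\xi_m(\mathsf p)\big)\Big\}.
\end{equation}
The supremum is over nondecreasing paths $\mathsf p$ on $[0,1)$ of positive semidefinite matrices with Frobenius norm at most one. The functional $\psi$ is $L^1$-continuous, so step paths suffice. For a step path $\mathsf q$ with values $\mathsf q_0\le\dots\le\mathsf q_n$,
\[
\psi(\mathsf q)=-\E\ln\sum_{\mathsf a}v_{\mathsf a}\Av_{\varsigma\in\mathcal S}\exp\big(\sqrt2\,w(\mathsf a)\cdot\varsigma-\varsigma\cdot\mathsf q_n\varsigma\big).
\]
Here $(v_{\mathsf a})$ is the Poisson--Dirichlet cascade associated with the jump times of $\mathsf q$. The field $w$ is independent of it, centered and Gaussian, with $\E\,w(\mathsf a)w(\mathsf a')^{\mathsf T}=\mathsf q_{\mathsf a\wedge\mathsf a'}$.

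We deduce differentiability by the argument of \cite{Pan08}. Gaussian integration by parts, applied twice, expresses $\partial_t^2\psi(t\mathsf q)$ as a fixed combination of Gibbs averages of products of two covariances. Hence $|\partial_t^2\psi(t\mathsf q)|\le C\|\mathsf q\|_\infty^2$, and the supremum in \eqref{eq:parisi} is semiconvex in $t$. At each $\beta>0$, the left derivative of $F_m$ is thus at least its right derivative. Since $F_m$ is convex, the two are equal. Also, $F_m$ is even and $0\le F_m(\beta)\le C\beta^2$, so it is differentiable on all of $\R$.

By Gaussian concentration, the free energies converge almost surely. The G\"artner--Ellis theorem and Varadhan's lemma \cite{DZ98}, followed by concentration again, give \eqref{eq:varadhan} for $\mathcal H_{K,m}$. The rate function is the Legendre transform $J_m$ of $F_m$.

\textbf{Step 2.} Remove the truncation. Realize $\mathcal H_K$ as $\mathcal H_{K,m}$ plus an independent field of variance $K(\xi(1)-\xi_m(1))$. Then $\E\max|\mathcal H_K-\mathcal H_{K,m}|\le\epsilon_mK$ with $\epsilon_m\to0$. Thus $F=\lim F_m$ exists and $|F-F_m|\le\epsilon_m|\beta|$. Taking Legendre transforms gives
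\[
J_m(h)\ge\inf_{|h'-h|\le\epsilon_m}J(h'),
\]
and the same inequality with $J$ and $J_m$ exchanged. So truncation changes each side of \eqref{eq:varadhan} by at most $\epsilon_m\operatorname{Lip}(\phi)$, and \eqref{eq:varadhan} follows.

Fixing one coordinate of $s$ gives $M$ averages with a common law. Their logarithms concentrate on the scale $o(K)$, so each has the same limit as the full average.

\textbf{Step 3.} The ground state. For $\beta>0$,
\[
\beta\max\mathcal H_K-K\ln M\le\ln\Av e^{\beta\mathcal H_K}\le\beta\max\mathcal H_K .
\]
Hence $h_*$ exists and $|\beta|h_*-\ln M\le F(\beta)\le|\beta|h_*$. This identifies the domain of $J$. A lower semicontinuous convex function that is finite on a closed interval is continuous there.

The upper bound on $h_*$ is the usual bound for the maximum of $M^K$ Gaussians. For positivity, note that $\xi(1)>0$ because $q$ is bounded and $a>0$. Random selection gives $e^{cK}$ data vectors with pairwise $|R|\le1/2$, and for these $\xi(R)\le\xi(1)/2$. Sudakov's inequality gives $h_*>0$. \qed

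\subsection{An entropy inequality}

\begin{lemma}\label{lem:entropy}
For $0\le t\le1$ and $v=\sqrt{1-t^2}$,
\[
\frac{1-\rho(t)}{1+\rho(t)}\ge\frac{v(3+v)}4,\qquad\mathsf h(t)\le\frac{v(2+v)}3 .
\]
The difference of the two left-hand sides is therefore at least $v(1-v)/12$.
\end{lemma}

\begin{proof}
Differentiation shows that $\rho(t)=\int_v^1\nu\sqrt{(1-w)/(1+w)}\,dw$. The integrand is a probability density on $[0,1]$, and its ratio to the density $\frac32\sqrt{1-w}$ is decreasing. Hence $\rho(t)\le(1-v)^{3/2}\le(1-v)(1-v/2)$, and
\[
\frac{1-\rho}{1+\rho}\ge\frac{v(3-v)}{4-3v+v^2}\ge\frac{v(3+v)}4 .
\]
The last step reduces to $v\ge v^3$.

For the second inequality, compare the series
\[
1-\mathsf h(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)\ln2},\qquad1-\frac{v(2+v)}3=\frac23t^2+\frac23\sum_{j\ge2}\binom{2j}j\frac{t^{2j}}{4^j(2j-1)} .
\]
Both equal one at $t=1$, and the first has the larger coefficient of $t^2$. For $j\ge2$, the ratio of the coefficient in the second series to that in the first is proportional to $j\binom{2j}j4^{-j}$, which increases. The differences of the coefficients thus sum to zero and change sign once, from positive to negative. The first series is therefore at least the second on $[0,1]$.
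\end{proof}

\subsection{Some basic deviation bounds}\label{app:tame}

In the rest of the appendix we use the setting of Section 4, so $\gamma=O(K)$ and $\gamma=O(\sqrt N)$. Negligible events may be ignored, since all the claimed bounds are at least $e^{-CK}$.

Call a random variable $\Delta$ \emph{tame} if $\P(|\Delta|>t)\le Ce^{-cNt^2}$ for $0\le t\le c$. In that case $\{|\Delta|>\gamma^{-1/4}\}$ is negligible, and for each fixed $L$,
\begin{equation}\label{eq:tame}
\E\big[e^{L\gamma|\Delta|};\ |\Delta|\le\gamma^{-1/4}\big]=O(1).
\end{equation}
If the prefactor $C$ is replaced by $N^C$, the same event is negligible and the expectation is $e^{O(\sqrt{\ln N})}=K^{o(1)}$.

By Bernstein's inequality, each entry of $W-I$ is tame. The compression of $(NW)^{-1}$ to a deterministic subspace of fixed dimension $r$ is the inverse of a complex Wishart matrix with $N-K+r$ degrees of freedom. Hence the compression of $(1-1/\gamma)W^{-1}$ differs from the identity by a matrix with tame norm.

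\subsection{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

It suffices to consider an arbitrary sequence of tuples satisfying the hypothesis. Let $G=\sqrt NH$ and $S=[s^1,\dots,s^m]$, and let $\Pi_S$ be the projection onto the range of $S$. Since $S^{\Hh}S/K\to I$, we have $(\Pi_S)_{kk}=(m+o(1))/K$ and $|(\Pi_S)_{kl}|\le C/K$.

Put $\mathcal U=G^+S$, where $G^+$ is the pseudoinverse. Let $u_j$ be the normalized columns of $\mathcal U$ and $\Sigma$ their Gram matrix. Define
\[
\Gamma_j=\frac K{\|G^+s^j\|^2},\qquad\tilde x_j=\frac{q(u_j)}{\sqrt N}-au_j,\qquad E_{ij}=u_i^{\Hh}\tilde x_j .
\]
Let $r_j$ be the component of $\tilde x_j$ orthogonal to the range of $\mathcal U$. Since $Gu_i=\sqrt{\Gamma_i/K}\,s^i$, the received vector for the data $s^j$ is
\begin{equation}\label{eq:three}
\sum_i(aI+\Sigma^{-1}E)_{ij}\sqrt{\Gamma_i/K}\;s^i+(I-\Pi_S)Gr_j+\Pi_SGr_j .
\end{equation}

\textbf{Step 1.} Deviation bounds for the functions of $\mathcal U$. By Appendix~\ref{app:tame}, the variables $\Gamma_j/(N-K)-1$ and $\Sigma_{ij}-R_{ij}$ are tame. Given $\mathcal U^{\Hh}\mathcal U$, the frame $(u_j)$ is uniform among frames with Gram matrix $\Sigma$.

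Writing $u_j$ as a normalized Gaussian vector, Bernstein's inequality shows that $E_{jj}$ is tame. For $i\ne j$, we have $E_{ij}=\Sigma_{ij}E_{jj}+\sqrt{1-|\Sigma_{ij}|^2}\,u'^{\Hh}\tilde x_j$, where $u'$ is conditionally uniform on the unit sphere of $u_j^\perp$. So $E_{ij}$ is tame as well. Let $\Delta$ be the largest modulus of all these tame variables.

Let $\Delta'=\max_{i\ne j}|\tilde x_i^{\Hh}\tilde x_j-\Xi(\Sigma_{ij})|$. By Lemma~\ref{lem:haar}, it obeys the tame bound with prefactor $N^C$. From now on, assume $\Delta,\Delta'\le\gamma^{-1/4}$. Using $|q|=1$ and $|\Xi(R)|\le|R|^3$, we get
\begin{equation}\label{eq:r}
\|r_j\|^2=1-a^2-2a\Re E_{jj}+O(\Delta^2),\qquad|r_i^{\Hh}r_j|\le C(K^{-6/5}+\Delta^2+\Delta')\quad(i\ne j).
\end{equation}

\textbf{Step 2.} A central limit theorem. By the Wishart representation and $S^{\Hh}S/K\to I$, the variables $\sqrt N(\Gamma_j/(N-K)-1)$ converge to independent standard normals.

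Take an $N\times m$ standard complex Gaussian matrix $\mathbf Z$ independent of $\mathcal U^{\Hh}\mathcal U$. We may write $\sqrt Nu_j=\mathbf Zv_j$, where
\[
v_j=(\mathbf Z^{\Hh}\mathbf Z/N)^{-1/2}\Sigma^{1/2}\mathbf e_j\to\mathbf e_j\quad\text{in probability.}
\]
Let $\mathbb G$ be the centered, $\sqrt N$-scaled empirical process of the rows $z=(z_1,\dots,z_m)$ of $\mathbf Z$. The identity $\|u_j\|=1$ gives $\sqrt N(\|v_j\|^2-1)=-\mathbb G[|z_j|^2]+o_P(1)$.

Now $E_{ij}$ is the empirical mean of $\overline{zv}\,\tq(zv')$ at $(v,v')=(v_i,v_j)$. The population mean of this function is $a\,v^{\Hh}v'(\|v'\|^{-1}-1)$. For $v,v'$ near the unit sphere, these functions form a VC-type class with a square-integrable envelope, and they depend $L^2$-continuously on $(v,v')$. Asymptotic equicontinuity \cite[Chapters 2.5, 2.6 and 2.10]{VW96} gives
\[
\sqrt NE_{jj}=\mathbb G\big[\bar z_jq(z_j)-\tfrac a2|z_j|^2\big]+o_P(1),\qquad\sqrt NE_{ij}=\mathbb G[\bar z_i\tq(z_j)]+o_P(1)\quad(i\ne j).
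\]
Since $\E\tq(Z)=\E[\bar Z\tq(Z)]=\E[Z\tq(Z)]=0$, the Gaussian limits for different pairs $(i,j)$ are independent. They are also independent of the limits of the $\Gamma_j$. The off-diagonal limits are $\mathcal{CN}(0,1-a^2)$.

For the diagonal, write $Z=(g+ig')/\sqrt2$. Then
\[
\bar Zq(Z)=\tfrac12(|g|+|g'|)+\tfrac i2(g\sgn g'-g'\sgn g).
\]
Hence the real and imaginary parts of a diagonal limit are independent, with variances $\frac12(1-\frac32a^2)$ and $\frac12(1-a^2)$.

\textbf{Step 3.} The law of \eqref{eq:three} given $\mathcal U$. In an orthonormal basis adapted to the range of $S$, split $G$ into its first $m$ rows $G_1$ and the remaining rows $G_2$. Let $\Pi_2$ be the projection onto the range of $G_2^{\Hh}$. Up to a deterministic invertible right factor, $\mathcal U$ is the pseudoinverse of $G_1(I-\Pi_2)$. This has three consequences.
\begin{itemize}
\item Given $\mathcal U$, the matrix $G_2$ annihilates the range of $\mathcal U$ and is right-unitarily invariant on its orthogonal complement.
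\item The matrix $G_2G_2^{\Hh}$ is independent of $\mathcal U$, because it is independent of $(G_1,\Pi_2)$.
\item Given $(\mathcal U,G_2)$, the matrix $G_1\Pi_2$ is standard Gaussian on the range of $\Pi_2$, and $G_1r_j=G_1\Pi_2r_j$.
\end{itemize}

Given $(\mathcal U,G_2)$, entry $k_j$ of the last term in \eqref{eq:three} is therefore centered Gaussian with variance $(\Pi_S)_{k_jk_j}\|\Pi_2r_j\|^2$. The ratio $\|\Pi_2r_j\|^2/\|r_j\|^2$ is $\mathrm{Beta}(K-m,N-K)$, so it is at most $\gamma^{-1/2}$ outside a negligible event. By a quantile coupling, these $m$ entries are bounded in modulus by $\gamma^{-1/4}K^{-1/2}\Upsilon$, where $\Upsilon$ has a fixed sub-Gaussian law and is independent of $(\mathcal U,G_2)$.

The relevant entries of the middle term involve at most $m$ orthonormal combinations of the rows of $G_2$. Collect them in a matrix $G_3$. Given $\mathcal U$, this matrix is unitarily invariant on a space of dimension $N-m$, while $G_3G_3^{\Hh}$ is Wishart with $N$ degrees of freedom. Dividing the two Wishart densities shows that the density of $G_3$ relative to the standard Gaussian law is $(1+o(1))\det(G_3G_3^{\Hh}/N)^m$. This is $1+o(1)$ outside an event that is negligible under both laws.

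At the cost of a factor $1+o(1)$, we may thus treat the variables $\Re((I-\Pi_S)Gr_j)_{k_j}$ as centered Gaussians with covariance
\[
\tfrac12\Re\big[(I-\Pi_S)_{k_ik_j}\,r_j^{\Hh}r_i\big].
\]
Let $\delta$ be the spectral-norm distance of their correlation matrix from $I$. By \eqref{eq:r}, $\delta\le C(K^{-6/5}+\Delta^2+\Delta')$ in general, and $\delta=o(1/K)$ if the users are distinct.

\textbf{Step 4.} Evaluate the probability. Let $\tau_j$ be the real part of entry $k_j$ of the first term in \eqref{eq:three}, divided by the standard deviation of the corresponding Gaussian. Expanding with \eqref{eq:r} gives
\[
\frac{\tau_j}\tau=1+\frac m{2K}+\frac{\eta_j}{\sqrt N}+o(K^{-1}+\Delta),
\]
where
\[
\frac{\eta_j}{\sqrt N}=\frac12\Big(\frac{\Gamma_j}{N-K}-1\Big)+\frac{a\Re E_{jj}}{1-a^2}+\frac{\sqrt2}a\sum_i\Re\big(E_{ij}s^i_{k_j}\big).
\]
By Step 2, the $\eta_j$ converge to independent centered normals with variance $v_0+(m-1)/\nu$, where
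\[
v_0=\frac14+\frac{1-\frac32a^2}{2a^2(1-a^2)^2}+\frac1{2\nu}.
\]

Compare the standardized Gaussian density with those of $\mathcal N(0,(1\pm\delta)I)$. This bounds $\P(A)$ above (upper signs) and below (lower signs) by
\begin{equation}\label{eq:sandwich}
(1+o(1))\,\E\prod_jQ\Big(\frac{\tau_j\mp C\gamma^{-1/4}K^{-1/2}\Upsilon}{\sqrt{1\pm\delta}}\Big),
\end{equation}
where the expectation is restricted to $\Delta,\Delta'\le\gamma^{-1/4}$. For $\tau\ge1$ and all real $\epsilon$, we have $Q(\tau(1+\epsilon))\le Q(\tau)e^{2\tau^2|\epsilon|}$. Together with \eqref{eq:tame}, its variant for $\Delta'$ and H\"older's inequality, this proves $\P(A)\le K^{o(1)}p^m$.

For distinct users, $\tau^2\delta\to0$. The product in \eqref{eq:sandwich} divided by $Q(\tau)^m$ is then bounded in $L^2$, hence uniformly integrable. We have $\tau^2/K\to\nu\alpha$ and $\tau^2/\sqrt N\to\nu\sqrt\alpha$. By Mills' ratio, the $j$-th factor divided by $Q(\tau)$ is $\exp(-m\nu\alpha/2-\nu\sqrt\alpha\,\eta_j+o_P(1))$. Therefore
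\[
\frac{\P(A)}{Q(\tau)^m}\to\exp\Big(m\Big[-\frac{m\nu\alpha}2+\frac{\nu^2\alpha}2\Big(v_0+\frac{m-1}\nu\Big)\Big]\Big)=e^{m\alpha(\nu^2v_0-\nu)/2}.
\]
This is the claim, since
\[
\nu^2v_0-\nu=\frac{\pi^2(\pi-3)}{(\pi-2)^4}-\frac{\pi-3}{(\pi-2)^2}=2\kappa .
\]

Finally, let $m=1$. The Gaussian term is circular, so its real and imaginary parts are independent. Both standardized thresholds are $\tau(1+O(K^{-1}+\Delta))$. The same domination argument bounds the probability of two wrong bits by $O(p^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:chernoff}}\label{app:chernoff}

We use \eqref{eq:polar} and condition on $W$. Write $b_j$ for $b_{k_j}$, and let $v_j=W^{-1/2}s^j/\|W^{-1/2}s^j\|$. Let $\Delta$ be the maximum of the numbers $|(W-I)_{k_ik_j}|$ and the norm of the compression of $(1-1/\gamma)W^{-1}-I$ to the span of the $s^j$. It is tame, so we may assume $\Delta\le\gamma^{-1/4}$. Then
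\begin{gather*}
v_i^{\Hh}v_j=R_{ij}+O(\Delta),\qquad b_i^{\Hh}b_j=O(\Delta)\quad(k_i\ne k_j),\\
b_i^{\Hh}v_j=s^j_{k_i}\sqrt{(\gamma-1)/N}\,(1+O(\Delta))=O(K^{-1/2}).
\end{gather*}
Define the centered admissible functions
\[
Y_j(z)=-\sqrt{\frac2{1-a^2}}\;\Re\big[\overline{zb_j}\,\tq(zv_j)\big].
\]
Since $\sum_n\overline{\tilde z_nb_j}\,\tilde z_nv_j=Nb_j^{\Hh}v_j$, the event $A_{k_j,s^j}$ has the form $N^{-1/2}\sum_nY_j(\tilde z_n)\ge\tau(1+O(\Delta))$.

\textbf{Step 1.} Moments. We claim that all third moments of the $Y_j$ are $O(K^{-1/2})$, and that
\begin{equation}\label{eq:V}
V_{ij}:=\E Y_iY_j=\frac{\Re[b_j^{\Hh}b_i\,\Xi(v_i^{\Hh}v_j)]}{1-a^2}+O(K^{-1/2}).
\end{equation}
The error in \eqref{eq:V} improves to $O(1/K)$ if $i=j$ or $|R_{ij}|\le1/2$.

For the general bounds, let $\hat v_j$ be the normalized projection of $v_j$ onto the orthogonal complement of all the $b_i$. Then $\|\hat v_j-v_j\|=O(K^{-1/2})$ and $\hat v_i^{\Hh}\hat v_j=v_i^{\Hh}v_j+O(1/K)$. The set where $q(zv_j)\ne q(z\hat v_j)$ is a cone of Gaussian measure $O(K^{-1/2})$, and $\|z\|$ is independent of the direction of $z$. Replacing every $v_j$ by $\hat v_j$ therefore changes the second and third moments by $O(K^{-1/2})$. After the replacement, the $Y_j$ are jointly centered Gaussian given the $z\hat v_j$. Their third moments vanish, and \eqref{eq:V} follows because $\Xi$ is $\frac12$-H\"older.

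For the improved bound, split $b_i$ and $b_j$ into components parallel and orthogonal to the span of $v_i,v_j$. Under the stated condition, the parallel components have norm $O(K^{-1/2})$. The orthogonal components give centered Gaussians independent of $(zv_i,zv_j)$. The cross terms thus vanish, and the remaining error is $O(1/K)$.

\textbf{Step 2.} Nearby data vectors. We claim that
\begin{equation}\label{eq:near}
V_{01}\le1-c\sqrt{1-t}\qquad\text{for }1-c\le t\le1-1/K .
\end{equation}
Let $\cos\varphi=\Re(v_0^{\Hh}v_1)$. The map $W^{-1/2}$ is nearly an isometry on the span of the $s^j$, so $\varphi\asymp\sqrt{1-t}\ge K^{-1/2}$. Let $g_1$ and $g_2$ be the standardized versions of $\Re z(v_0+v_1)$ and $\Re z(v_0-v_1)$. They are independent.

If $|g_1|<\tan(\varphi/2)$ and $|g_2|\ge1$, then $\Re zv_0$ and $\Re zv_1$ have opposite signs. In that case,
\[
\big|\Re\big[\overline{zb_1}(q(zv_0)-q(zv_1))\big]\big|\ge\min_{\omega\in\{1,e^{\pm i\pi/4}\}}|L_\omega|,\qquad L_\omega=\sqrt2\,\Re(\omega\,\overline{zb_1}).
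\]
Each $L_\omega$ is standard normal. It equals $L'_\omega+O(K^{-1/2})g_1$, where $g_2$ and the $L'_\omega$ are jointly independent of $g_1$. For a small constant $c_1$, a union bound gives $\P(|g_2|\ge1,\ \min|L'_\omega|\ge2c_1)\ge1/5$. The left side of the last display therefore exceeds $c_1$ with probability at least $c\varphi$.

The linear part of $Y_0-Y_1$ has $L^2$ norm $O(\varphi)$. Hence $\E(Y_0-Y_1)^2\ge c\varphi$ for small $\varphi$. Since $V_{00}$ and $V_{11}$ are $1+O(1/K)$, this proves \eqref{eq:near}.

\textbf{Step 3.} The Chernoff bound. Take weights $w_j\in[0,1]$. Apply Lemma~\ref{lem:haar} to $Y=\sum w_jY_j$ with $\ell=\tau/\sqrt N=O(K^{-1/2})$. By Step 1, the terms of order three and higher in $N\ln\E e^{\ell Y}$ are $O(N/K^2)=O(1)$. Thus
\[
\P(A\mid W)\le N^C\exp\Big(-\tau^2\Big(\sum_jw_j-\frac12\sum_{i,j}w_iw_jV_{ij}\Big)+C\gamma\Delta\Big).
\]
By \eqref{eq:V}, the terms with $k_i\ne k_j$ contribute a factor of at most $C\Theta e^{C\gamma\Delta}$. Note also that $e^{-\tau^2/2}\le Np$. Taking all $w_j=1$ and integrating over $W$ with \eqref{eq:tame} gives \eqref{eq:c0}.

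For the enlarged tuple, let $V=\max(V_{01},0)$. Take $w_0=w_1=1/(1+V)$ and all other weights equal to one. This yields
\[
\P(A\mid W)\le N^C\Theta p^m\exp\Big(-\frac{\tau^2}2\,\frac{1-V}{1+V}+C\gamma\Delta\Big).
\]
For \eqref{eq:c1}, use $(1-V)/(1+V)\ge1-2V$, together with the bound $V\le t_+^3+C\Delta$ up to the error term in \eqref{eq:V}. For \eqref{eq:c2}, use $V=\rho(t)+o(1)$, which holds uniformly for $t\ge0$. For \eqref{eq:c3}, use \eqref{eq:near}. In each case, \eqref{eq:tame} removes the factor $e^{C\gamma\Delta}$ on integration over $W$. \qed

\end{document}
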